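# Learning Concept Classes with Polynomial General Dimension at the Second Level of the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köbler and Lindner proved that a p-evaluatable concept class with polynomial query complexity is learnable in polynomial time with an oracle that depends on the query types: $\Sigma_2^P$ for equivalence and membership queries, and $\Sigma_3^P$ for subset and superset queries. We show that a $\Sigma_2^P$ oracle suffices for all of these, and for a family of protocols that includes every query type of Angluin. Our learner is randomized with zero error. For a class $\mathcal K$ of general dimension $d$, it asks with high probability at most $\lceil d\ln\|\mathcal K\|\rceil$ queries, which matches the bound of Balcázar et al. for computationally unbounded learners. For DNF formulas with subset and superset queries we obtain a deterministic proper learner with a $\Sigma_2^P$ oracle, and we prove that this oracle is necessary. Finally, we show that removing the random bits from the general theorem would improve Yap's collapse of the polynomial hierarchy.

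*Key words:* query learning, general dimension, subset and superset queries, DNF formulas, polynomial-time hierarchy

## 1 Introduction

An exact learner spends two resources, queries and computation. A class may be learnable with few queries although no efficient way to find these queries is known. A natural measure of this gap is the weakest oracle that allows learning in polynomial time. For the equivalence and membership queries of Angluin [1], oracles in the polynomial hierarchy suffice [2, 3], and in fact an oracle in $\Sigma_2^P$ does [4].

In [5], Balcázar et al. treat arbitrary query types by means of the general dimension (see also [6]). If a class $\mathcal K$ has general dimension $d$, then the optimal number of queries lies between $d$ and $d\lceil\ln\|\mathcal K\|\rceil$. Köbler and Lindner [7] made this result algorithmic. Their main theorem gives a polynomial-time learner with a $\Sigma_2^P$ oracle, provided that consistency with an answer can be checked in NP. Answers that identify the target are exempt from this requirement. A positive answer to a subset or superset query is a coNP condition, so for these queries they obtain an oracle in $\Sigma_3^P$. This applies in particular to DNF formulas, whose query complexity is polynomial by [8]. To our knowledge these oracle bounds have not been improved.

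Here we show that the third level is not needed. We replace the NP requirement by a weaker one on the *agreement problem* of the protocol, which asks whether some answer to a given query is consistent with many concepts in a given list. Our main result is that polynomial general dimension implies zero-error polynomial-time learnability with a $\Sigma_2^P$ oracle whenever the protocol is in $\Sigma_2^P$ and its agreement problem is in $\Pi_2^P$. This covers every protocol in the main theorem of [7]. It also covers subset, superset, disjointness, exhaustiveness and projective equivalence queries, in any combination.

The number of queries improves as well. The algorithm of [7] eliminates concept *names*, so its bound is proportional to the length of a name. Ours eliminates *concepts* and needs only $\lceil d\ln\|\mathcal K\|\rceil$ queries.

The learner samples concepts from the version space and asks the query that is best for the sample. Sampling a version space with an oracle goes back to Bshouty et al. [2]. To sample concepts rather than names, we combine the randomized normal form of Agrawal and Thierauf [9] with hashing in the style of Bellare et al. [10].

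Unlike the algorithm of [7], this learner uses random bits. We remove them for classes that are closed under unions and contain the singletons. Thus DNF formulas are properly learnable with subset and superset queries in deterministic polynomial time with a $\Sigma_2^P$ oracle. We also prove the converse: an NP-hard oracle suffices for this task only if it is $\Sigma_2^P$-hard.

We end with two limits on further improvement. Dropping the condition on the agreement problem would imply $\Sigma_3^P\cap\Pi_3^P=\mathrm{ZPP}^{\Sigma_2^P}$. Removing the random bits for all classes would show that $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ collapses the polynomial hierarchy to $\mathrm P^{\Sigma_2^P}$.

## 2 Preliminaries

We use the framework of [7]. The cardinality of a set $A$ is $\|A\|$, and $\Gamma^{[s]}$ is the set of strings of length at most $s$ over the alphabet $\Gamma$. Polynomials are nondecreasing. By prefix search, a $\Sigma_2^P$ oracle lets us find a polynomially long string with a given $\Sigma_2^P$ property, or determine that there is none.

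### 2.1 Concepts, Protocols and Learners

**Definition 1** Let $\Gamma$ and $\Delta$ be finite alphabets. A *representation of concepts* is a set $C\subseteq 0^*\times\Gamma^*\times\{0,1\}^*$. The *name* $u\in\Gamma^*$ denotes the concept
$$\kappa_n(u)=\{x\in\{0,1\}^n\mid\langle 0^n,u,x\rangle\in C\}.$$
Two names are *equivalent* if they denote the same concept. We put $\mathcal K_{s,n}=\{\kappa_n(u)\mid u\in\Gamma^{[s]}\}$.

A *protocol* for $C$ is a set $P\subseteq 0^*\times\Delta^*\times\Delta^*\times\Gamma^*$. If $\langle 0^n,q,a,u\rangle\in P$, we write $u\in P_n(q,a)$ and say that the answer $a$ to the query $q$ is *legal* for $u$. Every query must have a legal answer for every name, and equivalent names must have the same legal answers. The protocol is *p-honest* if legal answers satisfy $|a|\le l(n,|q|)$ for some polynomial $l$.

Throughout we write $\sigma=s\|\Gamma\|$, so that $\|\mathcal K_{s,n}\|\le(\|\Gamma\|+1)^s\le 2^\sigma$.

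**Example 2** Let $f$ be the target, and let $h$ be a hypothesis from some representation in $\mathrm P$. An *equivalence*, *subset*, *superset*, *disjointness* or *exhaustiveness* query asks whether the set
$$h\triangle f,\qquad h\setminus f,\qquad f\setminus h,\qquad h\cap f,\qquad \{0,1\}^n\setminus(h\cup f),$$
respectively, is empty. A *projective equivalence* query asks the same about the intersection of $h\triangle f$ with a given subcube. The answer is "Yes" or an element of the set. In the *restricted* versions, "No" replaces the element. A *membership* query asks whether $x\in f$.

We call any combination of these query types a *standard protocol*. Strings that encode no query receive a fixed answer that is always legal. We write $\mathrm{Eq}(H)$ for equivalence queries and $\mathrm{Sub}(H)\oplus\mathrm{Sup}(H)$ for subset and superset queries with hypotheses from $H$. If $C\in\mathrm P$, then every standard protocol is p-honest and belongs to $\mathrm P^{\mathrm{NP}}$.

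**Definition 3** A *learner* receives $s$ and $n$, obtains legal answers for a target $f\in\mathcal K_{s,n}$, and must output a $C$-name of $f$.

- $C$ has *polynomial learning complexity* under $P$ if some deterministic learner asks polynomially many queries of polynomial length.
- $C$ is *polynomial-time learnable* under $P$ if some deterministic learner runs in time polynomial in $s$ and $n$.
- A *zero-error learner* is randomized, runs in polynomial time, and may output "?". It never outputs a wrong name, and for every target and teacher it outputs a name with probability at least $1/2$.

### 2.2 General Dimension

A *transcript* is a set $S$ of query-answer pairs. For fixed $s$ and $n$, let
$$V(S)=\{u\in\Gamma^{[s]}\mid u\in P_n(q,a)\text{ for all }\langle q,a\rangle\in S\}.$$
The *version space* is $\mathcal V(S)=\{\kappa_n(u)\mid u\in V(S)\}$.

**Definition 4** Fix a polynomial $m$. An *answering scheme* is a set $T\subseteq\Delta^{[m(s,n)]}\times\Delta^*$ that contains a pair for each query of length at most $m(s,n)$. Let $d(s,n)$ be the least $d\ge1$ such that every answering scheme has a subset $S$ with $\|S\|\le d$ and $\|\mathcal V(S)\|\le1$. We say that $C$ has *polynomial general dimension* under $P$, via $p$ and $m$, if $d(s,n)$ is bounded by the polynomial $p$.

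**Lemma 5 ([5])** *For each $\mathcal V\subseteq\mathcal K_{s,n}$ with $\|\mathcal V\|\ge2$ there is a query of length at most $m(s,n)$ such that every answer eliminates at least $(\|\mathcal V\|-1)/d(s,n)$ concepts from $\mathcal V$.*

**PROOF.** Otherwise choose for each query an answer that eliminates fewer. Any set of at most $d(s,n)$ pairs from this scheme eliminates fewer than $\|\mathcal V\|-1$ concepts. It therefore leaves at least two, contrary to Definition 4. □

Polynomial general dimension is equivalent to polynomial learning complexity [7, Theorem 9]. A set $P^*\subseteq P$ is *admissible* if $P_n^*(q,a)=P_n(q,a)$ for all $n,q,a$, except that $P^*_n(q,a)$ may be empty when the names in $P_n(q,a)$ denote a single concept. The result we improve is the following.

**Theorem 6 ([7, Theorem 14])** *Let $C\in\mathrm P$, and let $P\in\Sigma_2^P$ be a p-honest protocol with an admissible subset in $\mathrm{NP}$. Then polynomial general dimension of $C$ under $P$ implies polynomial-time learnability with an oracle in $\Sigma_2^P$.*

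In Section 5 we also use approximate counting in the following form.

**Lemma 7 ([7, Lemma 20])** *Let $c(x)=\max_y\|\{z\mid\langle x,y,z\rangle\in B\}\|$, where $B\in\mathrm{NP}$ and $y,z$ have polynomially bounded length. There is a set $A\in\Sigma_2^P$ such that, for all integers $k\ge0$ and $e\ge1$,*
$$c(x)\le k\ \Longrightarrow\ \langle x,k,0^e\rangle\in A\ \Longrightarrow\ c(x)\le(1+1/e)k.$$
*Moreover, a number between $c(x)$ and $(1+1/e)c(x)$ can be computed from $\langle x,0^e\rangle$ in polynomial time with an oracle in $\Sigma_2^P$.*

## 3 The Agreement Problem of a Protocol

For a protocol in coNP, two steps of the algorithm in [7] lead to the third level. The first is counting the version space, which is now a coNP set. The second is finding a query such that, for all answers, many names have a witness of inconsistency. Sampling will replace the first step. For the second we introduce the following problem.

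**Definition 8** The *agreement problem* $\mathrm{Agr}(P)$ consists of all tuples $\langle0^n,q,k,u_1,\dots,u_t\rangle$ for which there is an answer $a$ with $u_i\in P_n(q,a)$ for at least $k$ indices $i$.

If $P\in\Sigma_2^P$ is p-honest, then $\mathrm{Agr}(P)\in\Sigma_2^P$. What we need is membership in $\Pi_2^P$.

**Proposition 9** *Let $C\in\mathrm P$, and let $P\in\Sigma_2^P$ be p-honest. Each of the following conditions implies $\mathrm{Agr}(P)\in\Pi_2^P$.*

1. *$P$ has an admissible subset in $\mathrm{NP}$.*
2. *$P$ is a standard protocol.*
3. *Every query has exactly one legal answer for each name.*

**PROOF.** (1) Let $P^*$ be the admissible subset. We claim that a tuple is in $\mathrm{Agr}(P)$ if and only if $k$ of the $u_i$ lie in a common set $P_n^*(q,a)$ or $k$ of them are equivalent. Either condition is sufficient, because $P^*\subseteq P$ and equivalent names share a legal answer. Conversely, suppose that $k$ of the names lie in $P_n(q,a)$. Then this set equals $P_n^*(q,a)$, or all its members are equivalent. This proves the claim, and both conditions are decidable in $\mathrm P^{\mathrm{NP}}$.

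(2) Whether some counterexample is legal for $k$ of the names is an NP question. The numbers of names for which "Yes" and "No" are legal can be found with one NP question per name. Hence $\mathrm{Agr}(P)\in\mathrm P^{\mathrm{NP}}$.

(3) A tuple is outside $\mathrm{Agr}(P)$ if and only if there are answers $a_1,\dots,a_t$ such that $u_i\in P_n(q,a_i)$ for all $i$ and no answer occurs $k$ or more times. This is a $\Sigma_2^P$ condition. □

Condition 3 applies, for instance, to equivalence queries that return the lexicographically least counterexample.

## 4 Polynomial-Time Learning with an Oracle in $\Sigma_2^P$

We can now state our main theorem.

**Theorem 10** *Let $C\in\mathrm P$, and let $P\in\Sigma_2^P$ be a p-honest protocol with $\mathrm{Agr}(P)\in\Pi_2^P$. If $C$ has polynomial general dimension under $P$ via $p$ and $m$, then $C$ has a zero-error learner under $P$ with an oracle in $\Sigma_2^P$.*

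*Moreover, all but a $2^{-(s+n+1)}$ fraction of the learner's random strings have the following property. For every target and every teacher, the learner outputs a name of length at most $s$ after at most*
$$\big\lceil d(s,n)\ln\|\mathcal K_{s,n}\|\big\rceil$$
*queries, each of length at most $m(s,n)$.*

We first discuss some consequences. By Proposition 9, the hypotheses of Theorem 6 imply those of Theorem 10. The same proposition gives one oracle for all the usual query types.

**Corollary 11** *If $C\in\mathrm P$ has polynomial learning complexity under a standard protocol, then it has a zero-error learner under that protocol with an oracle in $\Sigma_2^P$. In particular, this holds for subset and superset queries.*

Figure 1 compares these bounds with those of [7].

| queries | oracle from [7] (deterministic) | Theorem 10 (zero error) |
|---|---|---|
| membership, equivalence | $\Sigma_2^P$ | $\Sigma_2^P$ |
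| subset, superset, or both | $\Sigma_3^P$ | $\Sigma_2^P$ |
| disjointness, exhaustiveness | $\Sigma_3^P$ | $\Sigma_2^P$ |
| projective equivalence | $\Sigma_3^P$ | $\Sigma_2^P$ |
| equivalence with least counterexample | $\Sigma_3^P$ | $\Sigma_2^P$ |
| *number of queries* | $O(p(s,n)\,s)$ | $\lceil d(s,n)\ln\Vert\mathcal K_{s,n}\Vert\rceil$ |

Fig. 1. Oracles and query bounds for classes of polynomial general dimension

Since one random string serves all targets and teachers, fixing it gives a deterministic learner whose advice depends only on $s$ and $n$. A $\Sigma_2^P$ oracle with such advice cannot simulate a $\Sigma_3^P$ oracle unless the polynomial hierarchy collapses, by the relativized Karp–Lipton theorem [11].

The remainder of this section proves Theorem 10. Fix $s$ and $n$, write $d,p,m$ for the values at $(s,n)$, and put
$$r=p\sigma,\qquad \varepsilon=\frac1{12p^2}.$$
Note that $r\ge\lceil d\ln\|\mathcal K_{s,n}\|\rceil$.

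### 4.1 Sampling Concepts Instead of Concept Names

We first assign to each concept a fingerprint that can be computed from any of its names. The construction is the normal form of Agrawal and Thierauf [9]. It rests on a theorem of Bshouty et al. [2]: boolean circuits of a given size are exactly learnable from equivalence queries, with circuits as hypotheses, in randomized expected polynomial time with an NP oracle.

**Lemma 12** *There is a function $\nu_\rho(u)\in\{0,1\}^L$, computable from $\langle0^s,0^n,\rho,u\rangle$ in polynomial time with an NP oracle, where $L$ and $|\rho|$ are polynomial in $s$ and $n$, with the following properties.*

1. *For every $\rho$, equivalent names in $\Gamma^{[s]}$ have the same value.*
2. *For all but a $2^{-(s+n+2)}$ fraction of the strings $\rho$, any two inequivalent names in $\Gamma^{[s]}$ have different values.*

**PROOF.** Since $C\in\mathrm P$, the concepts in $\mathcal K_{s,n}$ have circuits whose size is bounded by one polynomial in $s$ and $n$. Run the algorithm of [2] with this size bound on the target $\kappa_n(u)$. Use the NP oracle to answer each query with "Yes" or with the lexicographically least counterexample. Stop after twice the bound on the expected running time. With probability at least $1/2$, the run yields a circuit for $\kappa_n(u)$, and the NP oracle tells us whether it did.

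Let $\rho$ supply the random bits for $\sigma+s+n+2$ independent runs. Define $\nu_\rho(u)$ as the first correct circuit obtained, or as a failure symbol if there is none, encoded injectively with $L$ bits.

Each run depends on $u$ only through $\kappa_n(u)$, which proves (1). The probability that all runs fail for at least one of the at most $2^\sigma$ concepts is at most $2^{-(s+n+2)}$. If this does not happen, every fingerprint is a circuit for its concept. This proves (2). □

Call a transcript *short* if it has at most $r+1$ pairs, with queries of length at most $m$ and answers of length at most $l(n,m)$. There are at most $2^b$ short transcripts, where $b$ is polynomial in $s$ and $n$.

**Lemma 13** *There is a deterministic polynomial-time algorithm with an oracle in $\Sigma_2^P$ that, given $0^s$, $0^n$, a short transcript $S$ and a seed $\omega$ of polynomial length, outputs a list $u_1,\dots,u_t$ of names in $V(S)$. All but a $2^{-(s+n+1)}$ fraction of the seeds are good in the following sense. For all short transcripts $S\subseteq S'$ with $\mathcal V(S)\neq\emptyset$, the list computed for $S$ is non-empty and satisfies*
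$$\left|\frac{\|\{i\mid u_i\in V(S')\}\|}{t}-\frac{\|\mathcal V(S')\|}{\|\mathcal V(S)\|}\right|\le\varepsilon .$$

**PROOF.** Let $\tau$ be the least even integer with $\tau\ge2b+L+s+n+5$, and put $\gamma=\varepsilon/3$ and $M=8\tau/\gamma^2$. The seed consists of the string $\rho$ of Lemma 12 and a random polynomial $h$ of degree less than $\tau$ over $\mathrm{GF}(2^L)$. The values of $h$ are uniform and $\tau$-wise independent.

For $0\le j\le L$, let
$$I_j=\{\nu_\rho(u)\mid u\in V(S)\text{ and }h(\nu_\rho(u))\text{ begins with }j\text{ zeros}\}.$$
The algorithm finds the least $j$ with $\|I_j\|\le4M$ and outputs one name in $V(S)$ for each element of $I_j$. If there is no such $j$, it outputs the empty list.

To implement this, consider the property of $u$ that $u\in V(S)$, that $h(\nu_\rho(u))$ begins with $j$ zeros, and that $\nu_\rho(u)$ is not in a given list. This is a $\Sigma_2^P$ property. For each $j$, at most $4M+1$ prefix searches therefore either enumerate $I_j$, with a name for each element, or show that $I_j$ is too large.

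For the analysis, fix a string $\rho$ as in Lemma 12(2). Then fingerprints correspond bijectively to concepts. Let $\mathcal Z_j$ be the set of concepts whose hashed fingerprint begins with $j$ zeros.

We use the tail inequality of Bellare and Rompel [12]. If $\tau\ge4$ is even and $X$ is a sum of $\tau$-wise independent $[0,1]$-valued random variables with $\mathrm E[X]=\mu$, then for all $\theta>0$,
$$\Pr[\,|X-\mu|\ge\theta\,]\le8\left(\frac{\tau\mu+\tau^2}{\theta^2}\right)^{\tau/2}.$$

Consider short transcripts $S\subseteq S'$ and an index $j$ such that $\lambda=2^{-j}\|\mathcal V(S)\|\ge M$. Take $X=\|\mathcal V(S')\cap\mathcal Z_j\|$ and $\theta=\gamma\lambda$. Since $\mu\le\lambda$ and $\tau\le\lambda$, the fraction in the bound is at most $2\tau/(\gamma^2\lambda)\le1/4$. Hence
$$\Big|\,\|\mathcal V(S')\cap\mathcal Z_j\|-2^{-j}\|\mathcal V(S')\|\,\Big|<\gamma\lambda \tag{$*$}$$
fails with probability at most $8\cdot2^{-\tau}$. There are at most $2^{2b}(L+1)$ triples $(S,S',j)$. So $(*)$ holds for all of them except with probability $2^{-(s+n+2)}$. Together with the choice of $\rho$, we have excluded at most a $2^{-(s+n+1)}$ fraction of the seeds. We show that the remaining seeds are good.

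If $\|\mathcal V(S)\|\le4M$, then the algorithm takes $j=0$. The list contains each concept of $\mathcal V(S)$ exactly once, and the error is zero.

Otherwise choose $j^*$ with $M\le2^{-j^*}\|\mathcal V(S)\|<2M$. We have $j^*\le L$, since $\|\mathcal V(S)\|\le2^L$. Applying $(*)$ with $S'=S$ gives $\|I_{j^*}\|\le4M$. Thus the algorithm takes some $j\le j^*$, and $(*)$ applies to this $j$.

Put $\alpha=\|\mathcal V(S')\|/\|\mathcal V(S)\|$. The list has $\lambda(1+e_1)>0$ entries, of which $\lambda(\alpha+e_2)$ lie in $V(S')$, where $|e_1|,|e_2|<\gamma$. Finally,
$$\left|\frac{\alpha+e_2}{1+e_1}-\alpha\right|\le\frac{2\gamma}{1-\gamma}\le\varepsilon .\qquad\square$$

### 4.2 The Algorithm

The learner is shown in Figure 2. In each round it asks a query that minimizes the largest number of sample elements consistent with a single answer.

```
choose a seed ω at random;  S ← ∅
repeat r times
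    if V(S) contains two inequivalent names then
        compute the list u1,…,ut of Lemma 13 from S and ω
        find the least k for which some q with |q| ≤ m satisfies
            ⟨0^n, q, k, u1,…,ut⟩ ∉ Agr(P),  and find such a q
        ask q, receive a, and add ⟨q,a⟩ to S
    end if
end repeat
if all names in V(S) are equivalent then output one of them
else output "?"
```

Fig. 2. The learner of Theorem 10

The target always remains in $\mathcal V(S)$, so the learner never outputs a wrong name.

### 4.3 The Complexity of the Algorithm

We begin with the running time. Membership in $V(S)$ is a $\Sigma_2^P$ property and inequivalence is an NP property. The oracle therefore decides the two tests and finds the output name. The list is computed by Lemma 13.

Since $\mathrm{Agr}(P)\in\Pi_2^P$, the condition on $q$ is a $\Sigma_2^P$ property for each $k$. It holds for $k=t+1$. So $k$ and $q$ are found with at most $t+2$ prefix searches. By p-honesty, all answers have polynomial length. Thus the learner runs in polynomial time for every seed.

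Now suppose that $\omega$ is good, and consider a round in which $N=\|\mathcal V(S)\|\ge2$. Let $q^*$ be the query that Lemma 5 provides for $\mathcal V(S)$. Each answer to $q^*$ leaves at most a fraction
$$\beta=1-\frac{N-1}{dN}$$
of $\mathcal V(S)$. By Lemma 13, it leaves at most a fraction $\beta+\varepsilon$ of the list. (Answers longer than $l(n,m)$ leave nothing.)

By the minimality of $k$, each answer to the chosen query $q$ also leaves at most a fraction $\beta+\varepsilon$ of the list. By Lemma 13 again, it leaves at most a fraction $\beta+2\varepsilon$ of $\mathcal V(S)$. Since $N\le2(N-1)$, the size $N'$ of the next version space satisfies
$$
\begin{aligned}
N'-1&\le (N-1)\Big(1-\frac1d\Big)+2\varepsilon N\\
&\le(N-1)\Big(1-\frac1d+\frac1{3d^2}\Big)\\
&\le(N-1)\,e^{-1/d}.
\end{aligned}
$$
The last step uses $e^{-x}\ge1-x+x^2/3$ for $0\le x\le1$.

After $\lceil d\ln\|\mathcal K_{s,n}\|\rceil\le r$ such rounds we have $N-1<1$, so only the target remains. This holds for all targets and teachers, and Theorem 10 is proved. □

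## 5 Deterministic Learning of DNF Formulas

For DNF formulas, and more generally for the following classes, the random bits can be removed.

**Definition 14** A representation $C$ is *union-closed with singletons* if, given $0^n$, one can compute in polynomial time a name of $\kappa_n(u_1)\cup\dots\cup\kappa_n(u_k)$ from $u_1,\dots,u_k$, and a name of $\{x\}$ from $x\in\{0,1\}^n$.

**Theorem 15** *If $C\in\mathrm P$ is union-closed with singletons, then $C$ is deterministically polynomial-time learnable under $\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ with an oracle in $\Sigma_2^P$.*

No assumption on the dimension is needed. Complementing all concepts exchanges subset and superset queries, so the theorem has a dual for intersections. We obtain the following improvement of [7, Corollary 16], in the same deterministic model.

**Corollary 16** *DNF formulas, and likewise CNF formulas, are properly learnable in deterministic polynomial time with subset and superset queries and an oracle in $\Sigma_2^P$.*

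For the proof, let $H$ be the representation whose names are lists $\langle h_1,\dots,h_k\rangle$ of $C$-names. Such a list denotes $\bigcap_i\kappa_n(h_i)$. We first learn $C$ with equivalence queries to $H$ and then simulate these queries. The first step is the argument by which DNF formulas are learned with depth-three hypotheses in [2].

**Lemma 17** *$C$ is polynomial-time learnable under $\mathrm{Eq}(H)$ with an oracle in $\Sigma_2^P$.*

**PROOF.** Let $\mathcal V\subseteq\mathcal K_{s,n}$ be non-empty, and let $\alpha(x)$ be the fraction of its concepts that contain $x$. Put $k=2n+2$. Let $U$ be the intersection of $k$ sets, each of which is the union of $k$ concepts drawn from $\mathcal V$, with all draws uniform and independent.

If $\alpha(x)\ge1/2$, then $\Pr[x\notin U]\le k2^{-k}<2^{-n}$. If $\alpha(x)<1/(2k)$, then $\Pr[x\in U]\le2^{-k}<2^{-n}$. Hence for some $U$ neither event occurs for any $x$. This $U$ has an $H$-name of polynomial length, and every counterexample to it eliminates at least a $1/(2k)$ fraction of $\mathcal V$.

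It follows that $C$ has polynomial learning complexity, and so polynomial general dimension, under $\mathrm{Eq}(H)$. The tuples whose answer is a counterexample form an admissible subset in $\mathrm P$. Theorem 6 now applies. □

**Lemma 18** *For a target $f\in\mathcal K_{s,n}$, an equivalence query to $H$ can be answered in deterministic polynomial time using $\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ and an oracle in $\Sigma_2^P$.*

**PROOF.** Let $U=\bigcap_i\kappa_n(h_i)$ be the hypothesis. Ask a superset query for each $h_i$. A counterexample lies in $f\setminus U$ and answers the equivalence query. We may therefore assume that $f\subseteq U$. If $U$ is empty, we answer "Yes".

Otherwise we build a list $G$ of names in $\Gamma^{[s]}$ whose concepts are contained in $U$, starting with the empty list. Let
$$R=U\setminus\bigcup_{u\in G}\kappa_n(u).$$
Membership in $R$ is decidable in polynomial time. While $R\ne\emptyset$, we perform the following round.

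For a list $X$ of $3(\sigma+1)$ points of $R$, define
$$c(X)=\max\{\|R\setminus\kappa_n(u)\|\mid u\in\Gamma^{[s]},\ X\subseteq\kappa_n(u)\},$$
where the maximum of the empty set is $0$. This function has the form required in Lemma 7. A concept that misses more than a quarter of $R$ contains a random $X$ with probability at most $(3/4)^{3(\sigma+1)}<2^{-\sigma}$. Hence some $X$ satisfies $c(X)\le\|R\|/4$.

Apply Lemma 7 with $e=3$. First compute $\tilde r$ with $\|R\|\le\tilde r\le\frac43\|R\|$. Then find by prefix search a list $X$ of points of $R$ that the set $A$ of the lemma accepts with the bound $\lfloor\tilde r/4\rfloor$. Such a list exists, because $c(X)$ is an integer. The list found satisfies
$$c(X)\le\frac43\cdot\frac{\tilde r}4\le\frac49\|R\|.$$

Ask the subset query $\{x\}$ for each $x\in X$. A counterexample lies in $U\setminus f$ and answers the equivalence query. If there is none, then $X\subseteq f\subseteq U$. So some $u\in\Gamma^{[s]}$ satisfies $X\subseteq\kappa_n(u)\subseteq U$. This is a coNP property of $u$. We find such a name with the oracle and add it to $G$. By the bound on $c(X)$, this at least halves $R$.

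After at most $n+1$ rounds, either a counterexample has been found or the concepts named in $G$ have union $U$. In the latter case we compute a $C$-name of this union and ask it as a subset query. Since $f\subseteq U$, its answer is also a legal answer to the equivalence query. □

Lemmas 17 and 18 together prove Theorem 15.

## 6 Non-learnability of DNF Formulas with a Weaker Oracle

In [7], the need for a $\Sigma_2^P$ oracle is shown for a specially constructed class. We now show it for DNF formulas.

**Theorem 19** *Let $B$ be an oracle with $\mathrm{NP}\subseteq\mathrm P^B$. Then DNF is polynomial-time learnable under $\mathrm{Sub}(\mathrm{DNF})\oplus\mathrm{Sup}(\mathrm{DNF})$ with oracle $B$ if and only if $\Sigma_2^P\subseteq\mathrm P^B$. Moreover, DNF has no zero-error learner with an NP oracle under any standard protocol, unless the polynomial hierarchy collapses.*

Umans [13] proved that DNF size is $\Sigma_2^P$-hard to approximate within some fixed power of the input length. A learner may enlarge the target by an arbitrary polynomial, so we need a gap that exceeds every polynomial. We combine his idea of encoding the witness redundantly with a product construction of the kind used for NP-hardness by Alekhnovich et al. [14] and Feldman [15].

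**Lemma 20** *For every integer $c\ge1$ there is a polynomial-time map from sentences $\exists y\,\forall v\,\varphi(y,v)$, with $\varphi$ a boolean formula, to pairs $\langle F,0^k\rangle$, where $k\ge4$ and $F$ is a circuit with at most $k$ inputs, such that the following holds.*

1. *If the sentence is true, then $F$ has a DNF with at most $k$ terms.*
2. *If it is false, then every DNF for $F$ has more than $k^c$ terms.*

**PROOF.** Let $y$ range over $\mathbb F_2^\ell$, and call $y$ a *witness* if $\forall v\,\varphi(y,v)$ holds. Put $t=2c+1$ and $\delta=2^{-t}$.

*Encoding the witness.* By the construction of small-bias spaces [16], we can compute in polynomial time vectors $a_1,\dots,a_N\in\mathbb F_2^\ell$ such that
$$\Big|\sum_i(-1)^{a_i\cdot y}\Big|\le\delta N/2\quad\text{for all }y\ne0 .$$
By repeating the list we ensure $\delta N\ge2$. For $Y\subseteq\{1,\dots,N\}$, let $\mathrm{Sol}(Y)$ be the subspace of all $y$ such that $a_i\cdot y$ is the same for all $i\in Y$.

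Suppose that $\|Y\|\ge\delta N$, and fix $i_0\in Y$. For each $i$, the average of $(-1)^{(a_i+a_{i_0})\cdot y}$ over $y\in\mathrm{Sol}(Y)$ is $0$ or $1$, and it is $1$ if $i\in Y$. Averaging over $i$ gives
$$\delta\le\frac1{\|\mathrm{Sol}(Y)\|}+\frac\delta2 .$$
So $\mathrm{Sol}(Y)$ has at most $2/\delta$ elements, and Gaussian elimination lists them.

Call $Y$ *valid* if $\|Y\|<\delta N$ or $\mathrm{Sol}(Y)$ contains a witness. By the preceding paragraph, validity is a coNP property. Identify $Y$ with its characteristic vector. Cook's theorem yields a 3-DNF $\psi_0$ such that $Y$ is valid if and only if $\psi_0(Y,z)$ holds for all $z$.

Replace each $z$-variable by the parity of $t$ new variables and expand the result. Since $t$ is constant, we get a DNF $\psi(Y,z)$ of polynomial size with two properties:

- If $Y$ is valid, then $\psi(Y,z)$ holds for all $z$.
- If $Y$ is not valid, then every assignment to fewer than $t$ of the $z$-variables extends to a $z$ that falsifies $\psi(Y,z)$.

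*The circuit.* Let $g(Y,z)$ be a polynomial-size DNF for "$\|Y\|\ge2$ and $\psi(Y,z)$". Let $r\ge1$ be least such that $g$ has at most $2^r$ terms and at most $2^r$ variables. On $r$ disjoint blocks of variables define
$$F=\bigvee_{j=1}^r g(Y_j,z_j)\ \vee\ \bigwedge_{j=1}^r\big[\,\|Y_j\|\le1\,\big],$$
and put $k=4^r$. Then $k$ is polynomially bounded, and $F$ has at most $r2^r\le k$ inputs.

*True sentences.* Let $y$ be a witness, and put $Y^b=\{i\mid a_i\cdot y=b\}$ for $b\in\{0,1\}$. We claim that
$$F\equiv\bigvee_{j=1}^r g(Y_j,z_j)\ \vee\bigvee_{b\in\{0,1\}^r}\ \bigwedge_{j=1}^r\big[\,Y_j\subseteq Y^{b_j}\big].$$
A set with at most one element is contained in $Y^0$ or $Y^1$, so $F$ implies the right-hand side. Conversely, suppose that $Y_j\subseteq Y^{b_j}$ for all $j$. Then $y\in\mathrm{Sol}(Y_j)$, so each $Y_j$ is valid. Either all $Y_j$ have at most one element, or $g$ holds on some block. This proves the claim.

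Each condition $Y_j\subseteq Y^{b_j}$ is a conjunction of negative literals. The right-hand side is therefore a DNF with at most $r2^r+2^r\le k$ terms.

*False sentences.* Now $Y$ is valid only if $\|Y\|<\delta N$. Choose a random input in which each $Y_j$ is a uniform singleton and each $z_j$ is uniform, all independently. Every such input satisfies $F$.

Let $T=T_1\times\dots\times T_r$ be the subcube of an implicant of $F$, and suppose that $T$ has positive probability. We show that each $T_j$ has probability at most $\delta$.

Fix every block other than the $j$-th to a point of its subcube whose $Y$-part is a singleton. Then $g$ is false on these blocks. Hence every $(Y,z)\in T_j$ satisfies $\|Y\|\le1$ or $\psi(Y,z)$.

If $T_j$ fixes at least $t$ of the $z$-variables, its probability is at most $2^{-t}=\delta$. Otherwise let $Y^*$ be the set of indices whose variables are not fixed to $0$ in $T_j$. If $\|Y^*\|\ge\delta N\ge2$, then $Y^*$ is not valid, so some $(Y^*,z)\in T_j$ falsifies $\psi$. This is impossible. Thus $\|Y^*\|<\delta N$, and the probability of $T_j$ is again at most $\delta$.

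Each implicant therefore has probability at most $\delta^r$. A DNF for $F$ needs at least $2^{tr}>k^c$ terms. □

**PROOF of Theorem 19.** If $\Sigma_2^P\subseteq\mathrm P^B$, then Corollary 16 provides the learner.

Conversely, suppose that a learner with oracle $B$ is given. A DNF with at most $k$ terms and $n\le k$ variables has a name of length at most $s$, for some $s$ polynomial in $k$. Choose $c$ such that the learner's time bound on these inputs is at most $k^c$ for all $k\ge4$.

Given a sentence, compute $\langle F,0^k\rangle$ by Lemma 20. Run the learner for $k^c$ steps, answering its queries according to $F$ with an NP oracle. Accept if it outputs a DNF equivalent to $F$, which takes one more NP query. If the sentence is true, we accept. If it is false, no DNF for $F$ can be written down in $k^c$ steps. Hence $\Sigma_2^P\subseteq\mathrm P^B$.

An NP oracle can answer the queries of any standard protocol in this simulation. A zero-error learner with an NP oracle would thus give $\Sigma_2^P\subseteq\mathrm{RP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The hierarchy would then collapse by the relativized Karp–Lipton theorem [11]. □

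## 7 Limits of the Main Theorem

We first show that some condition on the agreement problem is needed, even for protocols in coNP.

**Proposition 21** *Suppose that every $C\in\mathrm P$ with polynomial general dimension under a p-honest protocol in coNP has a zero-error learner with an oracle in $\Sigma_2^P$. Then $\Sigma_3^P\cap\Pi_3^P=\mathrm{ZPP}^{\Sigma_2^P}$.*

**PROOF.** The inclusion from right to left always holds. Let $A\in\Sigma_3^P\cap\Pi_3^P$. For a polynomial-time predicate $R$, call $y$ a *proof for $x$* if $\forall z\,\exists w\,R(x,y,z,w)$, where the quantifiers are polynomially bounded in $|x|$. We can choose $R$ such that every $x$ has a proof of polynomial length, and every proof begins with a bit that tells whether $x\in A$.

Let the concepts be the singletons $\{xb\}$ with $b\in\{0,1\}$. For the target $\{xb\}$, the empty query has the answer $x$. A non-empty query $y$ has the legal answer $\langle0,xb\rangle$. It also has the legal answer $\langle1,x,z\rangle$ for each $z$ with $\forall w\,\neg R(x,y,z,w)$. This protocol is p-honest and in coNP. The empty query followed by a proof for $x$ identifies the target, so the general dimension is polynomial.

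Given $x$, simulate the assumed learner. Answer the empty query with $x$. For any other query $y$, use the $\Sigma_2^P$ oracle to search for an answer $\langle1,x,z\rangle$. If there is none, then $y$ is a proof and decides whether $x\in A$.

Until this happens, all answers are legal for both $\{x0\}$ and $\{x1\}$, so the learner cannot output a name. Hence a proof is found with probability at least $1/2$, and $A\in\mathrm{ZPP}^{\Sigma_2^P}$. □

We turn to the random bits. Yap [17] showed that $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ collapses the polynomial hierarchy to its third level, and Cai et al. [18] improved the collapse to $\mathrm S_2^{\mathrm{NP}}$. We know of no proof of a collapse to its subclass $\mathrm P^{\Sigma_2^P}$. For the present state of such collapses one level lower, see [19].

**Theorem 22** *Suppose that every $C\in\mathrm P$ with polynomial general dimension under $\mathrm{Sub}(C)\oplus\mathrm{Sup}(C)$ is deterministically polynomial-time learnable under this protocol with an oracle in $\Sigma_2^P$. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ implies $\mathrm{PH}=\mathrm P^{\Sigma_2^P}$.*

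**PROOF.** Let $A=\{u\mid\forall z\,\neg Q(u,z)\}$ be coNP-complete, and assume that $A\in\mathrm{NP/poly}$. Then there is a polynomial-time predicate $R$ with the following property. For each length $m$, one of the sets
$$N(y)=\{u\in\{0,1\}^m\mid\exists w\,R(y,u,w)\},$$
say $N(y^*)$, equals $A\cap\{0,1\}^m$. Here $y$, $w$ and $z$ have a common polynomial length $\ell(m)$. We add an index $y=\bot$ for which $R$ is always false. Call $y$ *sound* if $N(y)\subseteq A$.

*The class.* For each $m$ we define concepts $f_u$, for $u\in\{0,1\}^m$, and $h_y$, for all indices $y$, by the following table.

| point | concepts containing it |
|---|---|
| $c_y$ | $h_y$ only |
| $a_u$ | $f_u$ and all $h_y$ |
| $b_u$ | all concepts except $f_u$ |
| $(u,z)$ with $Q(u,z)$ | $f_u$ only |
| $(y,u,w)$ with $R(y,u,w)$ | $f_u$ and all $h_{y'}$ with $y'\ne y$ |
| $(y,u,w,z)$ with $R(y,u,w)$ and $Q(u,z)$ | all concepts except $h_y$ |

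For arity $n$ we use the largest $m$ with $m+3\ell(m)+4\le n$ and encode the points as strings of length $n$. If there is no such $m$, all concepts are empty. Strings that encode no point belong to no concept. The names of $f_u$ and $h_y$ are $0u$ and $1y$, and all other strings name $h_\bot$. This defines a representation $C\in\mathrm P$.

*Three queries suffice.* First ask the superset query $h_\bot$. A counterexample has the form $c_y$ or $(u,z)$ and identifies the target. After "Yes", the target is $h_\bot$ or some $f_u$ with $u\in A$. The subset query $h_\bot$ separates these two cases.

In the second case, ask the superset query $h_{y^*}$. Since $y^*$ is sound and $u\in N(y^*)$, the set $f_u\setminus h_{y^*}$ is non-empty and consists of points $(y^*,u,w)$. The answer therefore reveals $u$. So $C$ has polynomial general dimension, and by assumption it has a deterministic learner with a $\Sigma_2^P$ oracle.

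*Extracting advice from the learner.* Given $m$, run this learner up to its time bound with $n=m+3\ell(m)+4$ and $s=n$. Answer its queries as follows, using an NP oracle to test soundness and to find counterexamples.

- Answer a subset query $h_y$ with $c_y$.
- Answer a subset query $f_v$ with $a_v$, and *mark* $v$.
- Answer a superset query $f_v$ with $b_v$, and mark $v$.
- Answer a superset query $h_y$, where $y$ is not sound, with a point $(y,u,w,z)$ from the last row of the table.
- Answer a superset query $h_y$, where $y$ is sound, with "Yes", and *record* $y$.

By the table, all these answers are legal for each $f_u$ such that $u\in A$ is unmarked and lies in no recorded set $N(y)$. There is at most one such $u$, since otherwise the learner would give the same output for two different targets. If it exists, find it with the $\Sigma_2^P$ oracle and mark it.

Now $A\cap\{0,1\}^m$ is the union of the recorded sets $N(y)$ and the set of marked strings that belong to $A$. We have thus computed a nondeterministic circuit for $A\cap\{0,1\}^m$ in polynomial time with a $\Sigma_2^P$ oracle.

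Every set in $\Sigma_3^P$ has the form $\{x\mid\exists x'\,\forall x''\ g(x,x',x'')\notin A\}$, with $g$ computable in polynomial time. Given the circuits for all relevant lengths, non-membership in $A$ is a coNP condition. One further $\Sigma_2^P$ query then decides $x$. Hence $\Sigma_3^P\subseteq\mathrm P^{\Sigma_2^P}$, and the hierarchy collapses to this class. □

## References

[1] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[2] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. Syst. Sci. 52 (1996) 421–433.

[3] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, How many queries are needed to learn?, J. ACM 43 (1996) 840–862.

[4] J. Köbler, W. Lindner, Oracles in $\Sigma_2^p$ are sufficient for exact learning, Int. J. Found. Comput. Sci. 11 (2000) 615–632.

[5] J. L. Balcázar, J. Castro, D. Guijarro, A general dimension for exact learning, in: Proc. 14th COLT, LNAI 2111, Springer, 2001, pp. 354–367.

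[6] J. L. Balcázar, J. Castro, D. Guijarro, J. Köbler, W. Lindner, A general dimension for query learning, J. Comput. Syst. Sci. 73 (2007) 924–940.

[7] J. Köbler, W. Lindner, The complexity of learning concept classes with polynomial general dimension, Theoret. Comput. Sci. 350 (2006) 49–62. Preliminary version in: Proc. ALT 2002, LNAI 2533.

[8] J. L. Balcázar, J. Castro, D. Guijarro, A new abstract combinatorial dimension for exact learning via queries, J. Comput. Syst. Sci. 64 (2002) 2–21.

[9] M. Agrawal, T. Thierauf, The formula isomorphism problem, SIAM J. Comput. 30 (2000) 990–1009.

[10] M. Bellare, O. Goldreich, E. Petrank, Uniform generation of NP-witnesses using an NP-oracle, Inform. Comput. 163 (2000) 510–526.

[11] R. Karp, R. Lipton, Some connections between nonuniform and uniform complexity classes, in: Proc. 12th STOC, 1980, pp. 302–309.

[12] M. Bellare, J. Rompel, Randomness-efficient oblivious sampling, in: Proc. 35th FOCS, 1994, pp. 276–287.

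[13] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: Proc. 40th FOCS, 1999, pp. 465–474.

[14] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi, The complexity of properly learning simple concept classes, J. Comput. Syst. Sci. 74 (2008) 16–34.

[15] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, J. Comput. Syst. Sci. 75 (2009) 13–26.

[16] J. Naor, M. Naor, Small-bias probability spaces: efficient constructions and applications, SIAM J. Comput. 22 (1993) 838–856.

[17] C. Yap, Some consequences of non-uniform conditions on uniform classes, Theoret. Comput. Sci. 26 (1983) 287–300.

[18] J.-Y. Cai, V. Chakaravarthy, L. Hemaspaandra, M. Ogihara, Competing provers yield improved Karp–Lipton collapse results, Inform. Comput. 198 (2005) 1–23.

[19] E. A. Hirsch, I. Volkovich, The ultimate Karp–Lipton collapse, arXiv:2611.16096 (2026).
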